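# Critical Clearing Time of Differential-Algebraic Power System Models under Stable Fast Dynamics: Error Laws and the Failure at Semi-Saddles

Claude

*Autonomous unpublished manuscript*

*Abstract*—A differential-algebraic equation (DAE) model replaces dynamics with time constants of order $\varepsilon$ by algebraic equations, and counts a trajectory as unstable once these equations become singular. This is exactly where the replacement loses its justification. We compare the critical clearing time (CCT) of the DAE with that of the full model, in any dimension, for the four standard instability mechanisms in nondegenerate form. The fast dynamics are assumed to be stable on the operating sheet, to lose only one mode at the singular point, and to reach the operating sheet after clearing. The CCT error is $O(\varepsilon)$ for loss of synchronism. If the jump from the singular point causes collapse, the error is also $O(\varepsilon)$ at a pseudo-saddle, and is asymptotic to an explicit positive multiple of $\varepsilon^{2/3}$ for singularity at clearing. At a semi-saddle, the true CCT exceeds the DAE value by an amount that does not vanish with $\varepsilon$, for every such fast model. We give conditions under which continuing the DAE through jumps yields the correct limit, and show that semi-saddles are absent from a class of lossless networks. In a one machine example, the DAE gives about half the true CCT and a sensitivity of the wrong sign.

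## I. Introduction

Transient stability studies with static loads lead to DAE models, whose trajectories can end on a singular surface. Such an event is usually read as voltage collapse [1]. Venkatasubramanian, Schättler and Zaborszky [2] described the resulting stability boundary in terms of four kinds of components. These are the stable manifolds of unstable equilibrium points (UEP) or periodic orbits, trajectories ending at pseudo-saddles, trajectories ending at semi-saddles, and parts of the singular surface. Mishra [3] derived the sensitivity of CCT for each kind, for use in preventive control, and Li, Yao and Gan [4] built stability margins on the same theory.

The sensitivities in [3] were validated against simulations of the DAE itself. An operator needs the CCT of the physical system, in which the algebraic variables are fast but not instantaneous. The usual theorems comparing the two models require a nonsingular algebraic Jacobian, and three of the four mechanisms occur where it is singular. This paper determines which of these mechanisms give the right CCT, and how accurately.

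Takens [5] and Sastry and Desoer [6] interpreted singularities as jumps of a singularly perturbed system. Zou, Yin and Chiang [7] and Susuki, Hikihara and Chiang [8] used such systems and their energy functions to study DAE stability boundaries. Venkatasubramanian [9] recently compared phasor and electromagnetic models near a singularity induced bifurcation of an equilibrium. To our knowledge, the two CCTs have not been compared for the singular mechanisms.

The local objects involved are familiar in slow-fast dynamics. Passage through a fold, including the role of the Airy function, is classical [10]. A pseudo-saddle is a folded saddle, whose canard solutions persist [11], [12] and act as thresholds in neuron models [13]. Passage near a cusp was analyzed in [14]. Our main observation is that a semi-saddle of a stable sheet is forced to be an asymptotically stable cusp of the fast dynamics, so that it separates nothing. At a pseudo-saddle, we use a pair of invariant cones to decide the fate of all nearby trajectories outside a layer of width $O(\varepsilon)$.

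Section II describes the models and assumptions. The main theorems are stated and proved in Section III. Section IV discusses the assumptions for lossless networks and the computational consequences. Two examples are worked out in Section V.

## II. System Model and Instability Mechanisms

### A. Full Model and DAE Model

The post-fault system is
$$\dot x=f(x,y,p),\qquad \varepsilon\dot y=g(x,y,p),\tag{1}$$
where $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, $p$ is a parameter, and $f,g$ are $C^\infty$. The DAE is the case $\varepsilon=0$. The *fast subsystem* is $y'=g(x,y,p)$ with $x$ frozen.

Neglected fast states are included in $y$, and $g$ has the signs and scaling dictated by their dynamics. Multiplying $g$ by an invertible matrix, or adding states that can be eliminated at steady state, leaves the DAE unchanged. One DAE therefore has many fast models.

Let $\Gamma=\{g=0\}$, $\Delta=\det(-g_y)$ and $S=\Gamma\cap\{\Delta=0\}$. The stable equilibrium point (SEP) $z^s(p)$ is a hyperbolic sink of the DAE. Its component in $\Gamma\setminus S$ is the operating sheet $\Gamma^s$, and its DAE stability region is $A\subset\Gamma^s$. A point of $\Gamma$ is *attracting* if $g_y$ is Hurwitz there. At such points, DAE trajectories are reparametrized orbits of the regularized field
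$$X=\big(\Delta f,\ \operatorname{adj}(-g_y)\,g_xf\big).$$

A solution of (1) is *stable* if it converges to $z^s$ without leaving a given open operating domain $\Omega$, which may be the whole space. The equations are defined on a neighborhood of $\overline\Omega$. A point $(z,p)$ is *safe* if it has a neighborhood from which all solutions are stable for all small $\varepsilon$. It is *lost* if it has a neighborhood from which no solution is stable for any small $\varepsilon$. Both properties are open.

**(A1)** All points of $\Gamma^s\cap\overline A$ are attracting. At each singular point used below, zero is an algebraically simple eigenvalue of $g_y$ and the other eigenvalues have negative real parts.

### B. Singular Points

At such a point $z_*=(x_*,y_*)$, let $v,w$ be right and left null vectors of $g_y$ with $w^Tv=1$. Define
$$a=w^Tg_xf,\qquad b=-\tfrac12\,w^Tg_{yy}(v,v).$$

- A *fold* has $b\ne0$ and $w^Tg_x\ne0$. We choose the sign of $(v,w)$ so that $b>0$.
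- A *pseudo-saddle* is a fold with $a=0$ at which the linearization of $X$ on $\Gamma$ has eigenvalues $\lambda_-<0<\lambda_+$.
- A *semi-saddle* has $X\ne0$, $X\Delta=0$ and $X^2\Delta>0$. Its orbit touches $S$ and returns to the same side.

At a fold, the fast subsystem has a saddle-node. Exactly one fast orbit leaves it, which we call the *jump orbit*. The fold is *collapsing* if its jump orbit contains a lost point. This holds, for example, if that orbit leaves $\overline\Omega$. All other orbits appearing in our assumptions are required to lie in $\Omega$.

### C. Fault and Mechanisms

The clearing time $\tau$ ranges over $[\tau_{\min},\tau_{\max}]$, with $\tau_{\min}>0$.

**(A2)** The state $z_\varepsilon(\tau,p)$ of the full model at clearing is continuous in $\tau$, and is uniformly within $O(\varepsilon)$ of a smooth function $z_F(\tau,p)=(x_F,y_F)$.

This follows from Tikhonov's theorem when the fault-on system settles onto attracting points of its own constraint set and stays on them.

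The post-fault DAE starts at a point $z_P(\tau,p)=(x_F,y_P)\in\Gamma$. Its CCT $\tau_0(p)$ is the infimum of the $\tau$ for which $z_P\notin A$. The true CCT $\tau_\varepsilon(p)$ is the infimum of the $\tau$ for which the solution from $z_\varepsilon$ is not stable, or $\tau_{\max}$ if there is none.

**(A3)** For $\tau\le\tau_0(p)$, the point $z_P$ is continuous in $(\tau,p)$ and is the limit of the post-fault fast orbit from $z_F$.

The *critical trajectory* is the DAE trajectory from $z_P(\tau_0,p)$. The four mechanisms of [3], with the nondegeneracy conditions that we need, are as follows.

- **(DS) Direct singularity.** The point $z_P(\tau_0,p)=z_*$ is a fold with $a>0$ and $\sigma:=-w^Tg_x\,\partial_\tau x_F>0$. The orbit of $X$ leaving $z_*$ lies in $A$. The point $z_F(\tau_0,p)$ is not on the strong stable manifold of $z_*$ in the fast subsystem.
- **(SS) Semi-saddle.** The critical trajectory reaches a semi-saddle $z_*$, and the orbit of $X$ continues into $A$.
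- **(PS) Pseudo-saddle.** The critical trajectory reaches a pseudo-saddle $z_*$. The curve $\tau\mapsto z_P$ crosses the stable manifold of the set of pseudo-saddles transversally. The unstable separatrix of $z_*$ on the attracting side lies in $A$.
- **(UEP) Loss of synchronism.** The critical trajectory converges to a hyperbolic equilibrium or periodic orbit in $\Gamma^s$ with one unstable direction. The curve $z_P$ crosses its stable manifold transversally. The part of its unstable manifold on the side $\tau<\tau_0$ lies in $A$.

In the last three cases $z_P(\tau_0,p)\in\Gamma^s$. We do not claim that the list is exhaustive. We work on a compact parameter interval $I$ on which one mechanism holds, $\tau_{\min}<\tau_0<\tau_{\max}$, and $\tau_0$, the critical trajectory and its limit depend smoothly on $p$.

## III. Derivation of the True CCT

### A. Overview

Let $-\omega=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$.

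**Theorem 1.** *Under (A1)–(A3), the following hold uniformly for $p\in I$ as $\varepsilon\to0$.*

1. *In case (DS), if the fold is collapsing, then*
$$\tau_\varepsilon=\tau_0+\frac{\omega}{\sigma}\Big(\frac{a^2}{b}\Big)^{1/3}\varepsilon^{2/3}+o(\varepsilon^{2/3}).\tag{2}$$
2. *In case (SS), there is $\eta>0$, independent of $\varepsilon$, such that $\tau_\varepsilon\ge\tau_0+\eta$. The critical trajectory and a full neighborhood of the semi-saddle are safe.*
3. *In case (PS), if the fold is collapsing, then $\tau_\varepsilon=\tau_0+O(\varepsilon)$.*
4. *In case (UEP), $\tau_\varepsilon=\tau_0+O(\varepsilon)$.*

Part 4 is a standard consequence of Fenichel's theory and is included for comparison. Since $\tau_0$ is smooth, parts 1, 3 and 4 imply
$$\left|\frac{\tau_\varepsilon(p+h)-\tau_\varepsilon(p)}{h}-\tau_0'(p)\right|\le C\Big(|h|+\frac{\varepsilon^\gamma}{|h|}\Big)$$
for $p,p+h\in I$, with $\gamma=2/3,\,1,\,1$ respectively. In these cases the DAE sensitivity predicts the true effect of any small control step with $|h|\gg\varepsilon^\gamma$. Section V shows that it can have the wrong sign in case (SS).

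### B. Reduction Near a Singular Point

Below, $c$ and $C$ are positive constants independent of $\varepsilon$. In local arguments we append $p$ to $x$, with $\dot p=0$.

**Lemma 1** (Tikhonov; [15, Theorems 11.1 and 11.4 and their proofs]). *The SEP is safe. Suppose that the fast orbit from $\bar z$ converges to an attracting point, and that the DAE trajectory from that point is attracting on $[0,t_2]$. Fix $t_1\in(0,t_2)$. For small $\varepsilon$, every solution starting near $\bar z$ is within $C\varepsilon$, on $[t_1,t_2]$, of the nearby DAE trajectory with the same initial $x$.*

Thus $\bar z$ is safe if that DAE trajectory contains a safe point. In particular, all points of $A$ are safe, and so is $z_F(\tau,p)$ for $\tau<\tau_0(p)$.

We prove uniform estimates by contradiction along sequences $\varepsilon_k\to0$, $p_k\to\bar p$, $\tau_k\to\bar\tau$, passing to subsequences freely. If $\bar\tau<\tau_0(\bar p)$, the solutions are stable for large $k$. Only the case $\bar\tau=\tau_0(\bar p)$ needs further work.

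Now apply the smooth center manifold reduction [16], [17, Ch. 5] to $x'=\varepsilon f$, $y'=g$, $\varepsilon'=0$ at $z_*$. By (A1), it gives local coordinates $(x,u,\zeta)$, of any prescribed finite smoothness and with $u$ scalar, in which
$$\dot x=F(x,u,\varepsilon),\qquad \varepsilon\dot u=G(x,u,\varepsilon),\qquad |\zeta(t)|\le e^{-ct/\varepsilon}|\zeta(0)|.\tag{3}$$
The new $x$ differs from the old one by $O(\varepsilon)$, because $x$ is constant on the stable fibers when $\varepsilon=0$.

For $\varepsilon=0$ we have $\Gamma=\{G=0,\zeta=0\}$. On $\Gamma$, the function $\Delta$ is a positive multiple of $-G_u$, the attracting points are those with $G_u<0$, and $X$ is a positive multiple of $(-G_uF,\,G_xF)$. At $z_*$,
$$u=0,\quad G_u=0,\quad G_x=w^Tg_x,\quad G_xF=a,\quad G_{uu}=-2b.$$

We use a *box* $|u|,|\zeta|\le\rho$, $|x-x_*|\le\rho'$, choosing first $\rho$, then $\rho'$, then a time $\delta$ sufficiently small. During times of order $\delta$, a solution with initial $x$ near $x_*$ can leave the box only through $u=\pm\rho$.

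At a fold, let $u_f(x)$ solve $G_u(x,u,0)=0$, and put $q=u-u_f(x)$ and $\mu(x)=G(x,u_f(x),0)$. Taylor's formula gives
$$\varepsilon\dot q=\mu-Bq^2+O(\varepsilon),\qquad \dot\mu=\alpha,\tag{4}$$
where $B$ and $\alpha$ are continuous and equal $b$ and $a$ at $z_*$ for $\varepsilon=0$. Here $G<0$ on both faces $u=\pm\rho$, so the only exit is $u=-\rho$. The point $z_J=(x_*,-\rho,0)$ lies on the jump orbit. If the fold is collapsing and $\rho$ is small, then $z_J$ is lost, by continuous dependence in fast time.

**Lemma 2.** *Suppose that $X(z_*)\neq0$ and that the orbit leaving $z_*$ is safe. Consider solutions with $\varepsilon_k\to0$ that stay in the box on $[0,\delta]$, with $x_k\to\bar x$ uniformly and $\bar x(0)=x_*$. Suppose that for each $t>0$ the limit points of $u_k(t)$ lie in the fast basin of an attracting zero $\bar u(t)$ of $G(\bar x(t),\cdot,0)$, where $\bar u$ is continuous and $\bar u(0+)=0$. Then the solutions are stable for large $k$.*

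*Proof.* Applying Lemma 1 from each positive time shows that $(\bar x,\bar u)$ is a DAE trajectory and that the solutions converge to it. It tends to $z_*$ as $t\downarrow0$. Since $X(z_*)\ne0$, it is the orbit leaving $z_*$, which is safe. ∎

### C. Singularity at Fault Clearing

*Proof of Theorem 1, part 1.* By (A3), the fast orbit from $z_F(\tau_0,\bar p)$ enters the box. It is not on the strong stable manifold, so $u\neq0$ on it. Since it converges to $z_*$ and $G(x_*,u,0)<0$ for $u\ne0$, it has $u>0$.

Hence, after a time $O(\varepsilon)$, the solutions are in the box with $q\ge c$. We take this instant as $t=0$. Then $x\to x_*$ and
$$\mu(0)=\sigma(\tau_0-\tau)(1+o(1))+O(\varepsilon).$$
Let $\nu\in[-\infty,\infty]$ be the limit of $\mu(0)/\varepsilon^{2/3}$, and let $\nu_c=-\omega(a^2/b)^{1/3}$. It suffices to prove stability for $\nu>\nu_c$ and instability for $-\infty<\nu<\nu_c$.

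For finite $\nu$, substitute $t=\varepsilon^{2/3}T$, $\mu=\varepsilon^{2/3}N$ and $q=\varepsilon^{1/3}\cot\theta$, with $0<\theta<\pi$. Equation (4) becomes
$$\frac{d\theta}{dT}=B\cos^2\theta-\big(N+O(\varepsilon^{1/3})\big)\sin^2\theta,\qquad \frac{dN}{dT}=\alpha,$$
with $\theta(0)\to0$ and $N(0)\to\nu$.

Fix a bounded range of $T$. Near $\theta=0$ and $\theta=\pi$ we have $d\theta/dT\ge b/4$, so the time spent within a small distance $\kappa$ of these values is $O(\kappa)$. Elsewhere $u\to0$. Thus $B\to b$ and $\alpha\to a$ in $L^1$. By Gronwall's inequality, up to any exit from the box, $\theta$ converges uniformly to the solution of
$$\theta'=b\cos^2\theta-(\nu+aT)\sin^2\theta,\qquad\theta(0)=0.$$

This solution satisfies $\cot\theta=Y'/(bY)$, where $Y''=b(\nu+aT)Y$, $Y(0)=0$ and $Y'(0)>0$. With $\xi=(ab)^{1/3}(T+\nu/a)$ and $\xi_0=\nu(b/a^2)^{1/3}$, we may take
$$Y=\operatorname{Ai}(\xi_0)\operatorname{Bi}(\xi)-\operatorname{Bi}(\xi_0)\operatorname{Ai}(\xi).$$
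The ratio $\operatorname{Bi}/\operatorname{Ai}$ increases from $-\infty$ to $\infty$ on $(-\omega,\infty)$. Therefore $Y$ has a zero $\xi>\xi_0$ if $\xi_0<-\omega$. If $\xi_0>-\omega$, then $Y>0$ for $T>0$, and eventually $Y'>0$.

If $\nu<\nu_c$, the limiting angle crosses $\pi$ with speed $b$. The actual angle stays below $\pi$, so the solutions must leave the box at bounded $T$. Their exit points tend to the lost point $z_J$, and they are unstable.

If $\nu_c<\nu<\infty$, the solutions reach $q>0$, $\mu\ge\varepsilon^{2/3}$ at a bounded $T$ without leaving the box. If $\nu=\infty$, they start there. These inequalities persist until time $\delta$, because $\dot\mu\ge a/2$ and $\dot q>0$ at $q=0$. Any uniform limit has $\mu(\bar x(t))\ge at/2$. For $\mu>0$, the attracting zero attracts all $q\ge0$. Lemma 2 gives stability. ∎

### D. Post-Fault Trajectory Reaching a Semi-Saddle

**Lemma 3.** *Let $z_*$ be a semi-saddle satisfying the eigenvalue condition in (A1). Then*
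$$G(x_*,u,0)=-b_3u^3+O(u^4),\qquad b_3>0,$$
*so $y_*$ is asymptotically stable in the fast subsystem. If the orbit leaving $z_*$ is safe, then $z_*$ is safe.*

*Proof.* Since $X\neq0$, we have $a\ne0$. Replacing $u$ by $-u$ if necessary, assume $a>0$. Parametrize the orbit of $(-G_uF,G_xF)$ by $\vartheta$, with $\vartheta=0$ at $z_*$. The semi-saddle conditions say that $G_u=-c\vartheta^2+o(\vartheta^2)$ along it. Hence $x-x_*=O(\vartheta^3)$ and $u=a\vartheta+o(\vartheta)$. It follows that $G_u(x_*,u,0)=-(c/a^2)u^2+o(u^2)$, which proves the first claim.

Choose the box so that $G>0$ on $u=-\rho$ and $G<0$ on $u=\rho$. Require also that $G_xF\in[a/2,2a]$, even when the two factors are evaluated at different points of the box.

Take solutions with $\varepsilon_k\to0$ and initial states tending to $z_*$. They stay in the box on $[0,\delta]$, and along a subsequence $x_k\to\bar x$ uniformly. For every $|u|\le\rho$,
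$$\tfrac12at\le G(\bar x(t),u,0)-G(x_*,u,0)\le2at.$$
Every zero of $G(\bar x(t),\cdot,0)$ therefore satisfies $ct^{1/3}\le u\le Ct^{1/3}$. At such a zero,
$$G_u\le-ct^{2/3}+Ct<0\qquad(0<t\le\delta).$$
So the zero is unique, and it attracts all of $[-\rho,\rho]$. By Lemma 2 the solutions are stable for large $k$. Since the sequence was arbitrary, $z_*$ is safe. ∎

*Proof of Theorem 1, part 2.* By Lemma 3, a neighborhood of $z_*$ is safe. The critical trajectory enters this neighborhood before reaching $S$. By Lemma 1, the whole critical trajectory and the point $z_F(\tau_0,p)$ are safe. The compact set
$$\{(z_F(\tau,p),p):\ p\in I,\ \tau_{\min}\le\tau\le\tau_0(p)\}$$
thus consists of safe points. It has a fixed neighborhood from which all solutions are stable for all small $\varepsilon$. Assumption (A2) now gives $\eta$. ∎

### E. Post-Fault Trajectory Reaching a Pseudo-Saddle

*Proof of Theorem 1, part 3.*

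*Step 1: Distance from the stable manifold.* At $\varepsilon=0$, put $\phi=-G_u$ and $\psi=G_xF$, and rescale $X$ to $\phi\,(F,0)+\psi\,\partial_u$. Both $\phi$ and $\psi$ vanish at $z_*$, so there
$$DX=(F,0)\,d\phi+\partial_u\,d\psi .$$
The eigenvectors for $\lambda_\pm$ therefore span the same plane as $(F,0)$ and $\partial_u$. Since $d\phi(\partial_u)=2b\ne0$, the vector $\partial_u$ is not an eigenvector. The stable eigenvector can thus be written $e=(F,e_u)$, and $DXe=\lambda_-e$ gives $d\phi(e)=\lambda_-$.

As $DX$ has rank two, the nearby pseudo-saddles form a normally hyperbolic manifold of equilibria of codimension two in $\Gamma$. Let $M$ be its local stable manifold, an invariant hypersurface of $\Gamma$. The tangent space of $M$ meets the above plane only along $e$, so it does not contain $\partial_u$. Hence there is a smooth function $\ell(x)$ such that
$$M=\{G=0,\ r=0\},\qquad r=u-\ell(x).$$

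The function $Xr=\psi-\phi\,\ell_xF$ vanishes on $M$, and $dG,dr$ are independent. By Hadamard's lemma,
$$\psi-\phi\,\ell_xF=\Lambda r+\Lambda_1G(x,u,0)\tag{5}$$
for smooth $\Lambda,\Lambda_1$. Differentiating $Xr=\Lambda r$ on $\Gamma$ along the unstable eigenvector gives $\Lambda(z_*)=\lambda_+$.

Put $\phi_0(x)=\phi(x,\ell(x))$. Its time derivative at $z_*$ is $d\phi(e)=\lambda_-$. We can therefore choose the box so that, along all solutions with small $\varepsilon$,
$$\Lambda\ge\lambda_+/2,\qquad\dot\phi_0\le\lambda_-/2,\qquad\phi_u>0,\qquad|\ell|\le\rho/2.\tag{6}$$

*Step 2: Invariant cones.* Let $s=\dot r$ along a solution of (3). Then $\varepsilon s=G-\varepsilon\ell_xF$, so $|s|\le C/\varepsilon$ and $G(x,u,0)=\varepsilon s+O(\varepsilon)$. Differentiate the expression for $\varepsilon s$, substitute $\dot u=s+\ell_xF$, and use (5). This gives
$$\dot r=s,\qquad\varepsilon\dot s=\Lambda r-\big(\phi+O(\varepsilon)\big)s+O(\varepsilon).$$
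There is thus a constant $K_0$ such that
$$\pm r\ge K_0\varepsilon\quad\Longrightarrow\quad\varepsilon\,(\pm\dot s)\ge\varepsilon-\big(\phi+O(\varepsilon)\big)(\pm s).\tag{7}$$
The cones $\mathcal C_\pm=\{\pm r\ge K_0\varepsilon,\ \pm s>0\}$ are forward invariant in the box. We also obtain the following fact.

$(*)$ *For small $\varepsilon$, a solution in either cone cannot have $\phi\le-c$ throughout a time interval of fixed length.*

Indeed, (7) would give $|s|\ge(2\varepsilon/c)(e^{ct/2\varepsilon}-1)$ after time $t$, contradicting $|s|\le C/\varepsilon$.

*Step 3: Entry into the cones.* Suppose that $\tau_k-\tau_0(p_k)\to0$ and $|\tau_k-\tau_0(p_k)|\ge K\varepsilon_k$. The critical trajectory for $\bar p$ reaches $z_*$ in finite time by (6). Shift time so that it does so at $t=0$.

By transversality, the DAE trajectory cleared at $\tau_k$ has $|r|\ge c|\tau_k-\tau_0(p_k)|$ on $[-2\delta,-\delta]$, with opposite signs for early and late clearing. By Lemma 1 and (A2), the true solution differs from it by $O(\varepsilon)$. For a large fixed $K$, we therefore have $\pm r\ge K_0\varepsilon$ on this interval. There $\phi$ lies between positive constants, so integrating (7) gives
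$$\pm s(-\delta)\ge c\varepsilon-C\varepsilon^{-1}e^{-c\delta/\varepsilon}>0.$$
The solution is in $\mathcal C_\pm$ at time $-\delta$. By Lemma 1, the solutions converge to the critical trajectory at every $t\in[-\delta,0)$.

*Step 4: Solutions in $\mathcal C_-$ are unstable.* Here $r<0$, so $\phi<\phi_0$. If the solutions stayed in the box until a fixed $t'>0$, then (6) would give $\phi\le\lambda_-t/2+o(1)$ on $[0,t']$. This contradicts $(*)$. They therefore exit at times tending to $0$, and their exit points tend to the lost point $z_J$.

*Step 5: Solutions in $\mathcal C_+$ are stable.* Here $u>\ell(x)>-\rho$, so the solutions stay in the box on $[-\delta,\delta]$. Each $r_k$ is increasing and bounded. By the theorems of Arzelà–Ascoli and Helly, we may assume $x_k\to\bar x$ uniformly and $r_k\to\bar r$ pointwise. Put $\bar u=\ell(\bar x)+\bar r$. Then $\bar x(0)=x_*$ and $\dot{\bar x}=F(\bar x,\bar u,0)$ almost everywhere.

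Monotonicity of $r_k$ gives $\int|G|\,dt=\varepsilon\int|\dot u|\,dt=O(\varepsilon)$. Hence $G(\bar x,\bar u,0)=0$ almost everywhere. Moreover, $\phi(\bar x,\bar u)\ge0$ at every continuity point of $\bar r$. Otherwise monotonicity would give $\phi(x_k,u_k)\le-c$ on a fixed interval, contrary to $(*)$.

It follows that $\mu(\bar x)\ge0$ and that $\bar u$ is almost everywhere the larger zero of $G(\bar x,\cdot,0)$. That zero is continuous in $t$ and $\bar r$ is monotone, so the equality holds throughout $(-\delta,\delta)$. In particular, $\bar x$ is $C^1$.

For $t>0$ we have $\phi_0<0\le\phi$, and hence $\bar r>0$. Suppose that $\phi=0$ at some $t\in(0,\delta)$. Then $\mu(\bar x)$ attains its minimum value $0$ there, so $\psi=\mu_xF=0$. The left side of (5) vanishes, while the right side is $\Lambda\bar r>0$. This is impossible.

Thus $(\bar x,\bar u)$ is an attracting DAE trajectory for $t>0$, and it tends to $z_*$ as $t\downarrow0$. By normal hyperbolicity it is the unstable separatrix of $z_*$, which is safe. The solutions are stable for large $k$.

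*Step 6: Conclusion.* Each fixed $\tau<\tau_0(\bar p)$ is stable for small $\varepsilon$. A diagonal sequence and Step 4 then show that early clearing cannot be the side leading to $\mathcal C_-$. Hence, along any sequence, $\tau\le\tau_0-K\varepsilon$ is eventually stable and $\tau=\tau_0+K\varepsilon$ is eventually unstable. This excludes $|\tau_\varepsilon-\tau_0|/\varepsilon\to\infty$. ∎

### F. Post-Fault Trajectory Approaching a UEP or Periodic Orbit

*Proof of Theorem 1, part 4.* By Fenichel's theorem [16], a compact neighborhood in $\Gamma^s$ of the equilibrium or periodic orbit perturbs to an attracting, locally invariant manifold. The vector field on this manifold and its stable fibers are $O(\varepsilon)$-close in $C^2$ to their limits. The hyperbolic orbit therefore persists. Its local stable manifold in (1) is a hypersurface within $O(\varepsilon)$ of the union of the fast fibers over the DAE stable manifold.

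Consider a fixed large time after clearing. By Lemma 1 and transversality, for large $K$ the solutions cleared at $\tau_0\pm K\varepsilon$ lie on opposite sides of this hypersurface. Some intermediate clearing time lands on it and is not stable.

Solutions with $\tau\le\tau_0-K\varepsilon$ and $\tau\to\tau_0$ lie on the early side. They leave the neighborhood of the hyperbolic orbit at points accumulating on the early side of its unstable manifold. Those limit points are safe, so the solutions are stable. ∎

### G. Continuing the DAE Through Jumps

In case (SS), a different quantity has to be computed. Following the idea of [5], [6], define a *continued trajectory* by three rules:

1. It follows the DAE through attracting points.
2. At a semi-saddle, it continues along the orbit of $X$.
3. At a fold with $a<0$, it jumps to the limit of the jump orbit, provided that this limit is an attracting point.

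The eigenvalue condition of (A1) is required at each singular point met. Let $A_c$ be the set of attracting points whose continued trajectory enters $A$ after finitely many such events. Define $\tau_c$ in the same way as $\tau_0$, with $A_c$ in place of $A$.

**Theorem 2.** *Assume (A1), (A2), and (A3) up to $\tau_c$. Suppose that the continued critical trajectory makes finitely many jumps, meets no semi-saddle, and ends by (UEP) or by (PS) at a collapsing fold. Here the conditions of Section II-C, including those on $I$, are read with $\tau_c$, $A_c$ and the set of attracting points in place of $\tau_0$, $A$ and $\Gamma^s$. Then $\tau_\varepsilon=\tau_c+O(\varepsilon^{2/3})$ uniformly on $I$.*

*Proof.* Near a fold with $a<0$ we have $\dot\mu\le a/2$. Once $\mu\le-\varepsilon^{2/3}$, equation (4) gives $\varepsilon\dot q\le-(\varepsilon^{2/3}+bq^2)/2$, so the solution exits within a further time $O(\varepsilon^{2/3})$. Solutions starting near $z_*$ therefore exit near $z_J$. By Lemma 1, the fold is safe if its landing point is safe. Together with Lemma 3, induction on the number of events shows that all points of $A_c$ are safe.

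Next, each jump adds an error $O(\varepsilon^{2/3})$. This is classical [10], and we recall a short argument. Let $q_+(x)\asymp\sqrt\mu$ be the attracting zero and let $\chi=q-q_+$. For $|\chi|\le q_+/2$,
$$\varepsilon\dot\chi=-\Theta\chi+O(\varepsilon/\sqrt\mu),\qquad\Theta\asymp\sqrt\mu.$$
At a fixed time before the fold, $\chi=O(\varepsilon)$ by Lemma 1. Choosing first $C_1$ and then $K$ large, the bound $|\chi|\le C_1\varepsilon/\mu$ persists while $\mu\ge K\varepsilon^{2/3}$.

Let $x_h$ be the value of $x$ at which the DAE trajectory from $(x,q_+)$ hits $S$, and let $t_h$ be the time remaining. These are smooth functions on $\Gamma$, because $X$ is transversal to $S$. On $S$, the field $X$ is parallel to $\partial_u$ and annihilates both functions. Their $q$-derivatives are thus $O(\sqrt\mu)$, so their gradients as functions of $x$ are bounded.

Along the true solution, $(x_h,t+t_h)$ consequently changes at rate $O(\varepsilon/\mu)$. The total change up to $\mu=K\varepsilon^{2/3}$ is $O(\varepsilon\log(1/\varepsilon))$. The exit follows within time $O(\varepsilon^{2/3})$. The exit time and the exit value of $x$ are therefore within $O(\varepsilon^{2/3})$ of the DAE values, and Lemma 1 applies from the exit point.

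After finitely many jumps, solutions cleared near $\tau_c$ are within $O(\varepsilon^{2/3})$ of their continued trajectories. The proofs in Sections III-E and III-F now apply with $K\varepsilon$ replaced by $K\varepsilon^{2/3}$, since they used only that the points of $A$ are safe. ∎

## IV. Notes on the Assumptions and Computation

Consider a lossless structure-preserving network with frequency dependent active loads. The bus angles $\theta_i$ are then part of $x$, and $y$ consists of the load voltage magnitudes. Let each reactive load be a sum of constant impedance, constant current and constant power parts. The reactive power balances, divided by $y_i$, read $\nabla_yW=0$, where
$$W=\tfrac12y^TL(x)y-\beta(x)^Ty+\sum_iQ_i(x)\ln y_i .$$
Here $L_{ij}=-B_{ij}\cos(\theta_i-\theta_j)$ for $i\neq j$, with line susceptances $B_{ij}\ge0$, and $Q_i$ is the constant power part.

Assume that $L$ is positive definite and all $Q_i>0$. Take $g=-D\,\nabla_yW$ for any smooth, symmetric, positive definite $D(x,y)$. Let $\Omega=\{y_i>y_{\min}\text{ for all }i\}$ with $y_{\min}>0$.

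**Theorem 3.** *In this model, suppose that $H=\nabla_y^2W$ is positive definite at the SEP. Then $\Gamma^s$ is attracting, and the eigenvalue condition of (A1) holds at all singular points of $\overline{\Gamma^s}$ of corank one. There is no semi-saddle in $\overline{\Gamma^s}$. A fold in $\overline{\Gamma^s}$ is collapsing if the load buses form a connected graph and, at the fold, the angle differences across its lines are below $90^\circ$.*

*Proof.* The matrix $H=L-\operatorname{diag}(Q_i/y_i^2)$ is nonsingular on the connected set $\Gamma^s$, so it is positive definite there. On $\Gamma$, the matrix $g_y=-DH$ is similar to $-D^{1/2}HD^{1/2}$. This proves the first statement.

A semi-saddle has corank one, since $X\ne0$. By Lemma 3, $y_*$ would be asymptotically stable for a flow along which $W$ decreases, and hence a local minimum of $W(x_*,\cdot)$. However,
$$\frac{d^2}{ds^2}W(x_*,y_*+sv)=v^TLv-\sum_i\frac{Q_iv_i^2}{(y_{*i}+sv_i)^2}$$
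is strictly concave in $s$ and vanishes at $s=0$. It is negative on at least one side of $0$, so $y_*$ is not a local minimum.

At a fold satisfying the angle condition, $H$ is singular, positive semidefinite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem it has a null vector $\hat v>0$. The function $\hat v^T\nabla_yW$ is strictly convex, and it vanishes together with its gradient at $y_*$. Hence $y_*$ is the only equilibrium of the fast subsystem.

If the jump orbit stayed in $\overline\Omega$, it would be bounded, because $W$ is coercive there. It would then accumulate on an equilibrium with smaller $W$, which does not exist. So it leaves $\overline\Omega$. ∎

Collapse in the absence of equilibria was proved by Matveev et al. [18] for $D$ equal to the identity. An approximate argument against semi-singular points in a related constant power model appears in [4]. The exclusion of semi-saddles above is exact and needs no condition on the angles.

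Assumptions (A1) and (A3) are real restrictions. Electromagnetic dynamics can lose stability before the singular surface is reached [9]. Assumption (A3) fails for a bolted fault at an ideal constant power load, as in Case 2 of [3]. There $g=-Q_l<0$ at $y=0$, so the voltage does not recover under $\varepsilon\dot y=g$.

The correction (2) needs only null vectors and derivatives at the end point of the critical trajectory. If that point is a semi-saddle, the simulation should be continued as in Section III-G. Sensitivities then pass through each jump by the usual rule for hybrid systems [19]. If the jump occurs at time $t_J$ and position $x_J$, the variational equation restarts from $\partial_px_J-f^+\partial_pt_J$, where $f^+$ is the value of $f$ at the landing point.

## V. Results

### A. Case 1: The Semi-Saddle Test System

The semi-saddle sensitivity in [3] was tested on its Example 7-5. For $p=0$, a stable fast model of that example is
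$$\dot x_1=1-x_1,\qquad\dot x_2=2-x_2,\qquad\varepsilon\dot y=x_2-x_1y-y^3.$$
The function $f$ printed in [3, (24)] is inconsistent with the regularized field and pseudo equilibrium reported there. We use the $f$ that reproduces them.

The fault-on field $(x_2,-1)$ gives $x_F=(1+2\tau-\tau^2/2,\ 2-\tau)$. After clearing, $x$ moves on a straight line toward $(1,2)$. The singular surface projects onto the boundary of the wedge $27x_2^2+4x_1^3\le0$.

At clearing, $2x_1-x_2=\tau(5-\tau)$. For $0<\tau<5$, the post-fault path therefore lies in $\{2x_1>x_2,\ x_1\ge-3/2\}$, which misses the wedge. For $\tau=5$ it passes through the semi-saddle at the origin. Thus $\tau_0=5$.

In the full model, $x\to(1,2)$ from every initial state and $y$ stays bounded. The limiting fast equation has the single, globally attracting equilibrium $y=1$. The full model is therefore stable for **every** clearing time and every $\varepsilon>0$.

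### B. Case 2: One Machine with a Small Load

Consider a machine with damping $d>0$, connected to an infinite bus by a tie of strength $p$. A small frequency dependent load is fed from the middle of the tie, and its effect on the machine is neglected:
$$\dot x_1=x_2,\qquad\dot x_2=\tfrac12-p\sin x_1-dx_2,$$
$$\varepsilon\dot y=E(x_1)-y-\frac{(6+4x_2)\,y}{1+y^2},\qquad E(x_1)=3\sqrt3\,\frac{\cos(x_1/2)}{\cos(\pi/12)}.$$
The load behaves as constant power at high voltage and as constant impedance at low voltage. The fault sets $p$ and $E$ to zero. We take $p$ near $1$ and $d$ small.

In the region of interest, singular points satisfy
$$6+4x_2=\frac{(1+y^2)^2}{y^2-1}\ge8,\qquad E=\frac{2y^3}{y^2-1}\ge3\sqrt3,$$
with equality only for $y=\sqrt3$. The voltage equation thus has a unique, globally attracting solution outside a closed set $\mathcal W\subset\{x_2\ge\frac12,\ |x_1|\le\pi/6\}$, which has a tip at $(\pi/6,\frac12)$. At the tip, $g_{yy}=0$, $g_{yyy}<0$ and $g_xf\ne0$, so it is a semi-saddle. Clearing occurs at $x_1>\pi/6$, so (A3) holds.

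Let $\delta_s=\arcsin(1/(2p))$, and let $\mathcal E=x_2^2/2+U(x_1)$ be the swing energy, with $U'=p\sin x_1-\frac12$ and $U(\delta_s)=0$. For $p=1$, the tip is the unique minimum of $\mathcal E$ on $\mathcal W$, with value $1/8$. Near the tip, $\mathcal W$ is tangent to a half-line transversal to the flow and lies above the orbit through the tip.

A trajectory with energy below or close to $1/8$ therefore avoids $\mathcal W$ if it always crosses the half-line $x_1=\pi/6$, $x_2>0$ below the tip. Successive crossings are lower because $\mathcal E$ decreases. Hence $\tau_0$ is the clearing time for which the first crossing hits the tip, and the mechanism is (SS).

In the full model, $y$ converges to its operating value whenever $x$ does. For every $\varepsilon$, the true CCT is thus the classical CCT of the swing equation.

Both CCTs are defined by transversal crossings, so they extend smoothly in $(p,d)$ to $d=0$. There they solve
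$$p\big[\cos\delta_s-\cos(\delta_s+\tau^2/4)\big]=\begin{cases}1/8+U(\pi/6)&\text{for the DAE,}\\ U(\pi-\delta_s)&\text{for the full model.}\end{cases}$$
At $p=1$, the $p$-derivative $R$ of the right side is $0$ in the first case and $\sqrt3$ in the second. Differentiation gives
$$\frac{d\tau}{dp}=\frac{R-\frac{2}{\sqrt3}\big(1-\cos(\tau^2/4)\big)}{\frac\tau2\sin(\pi/6+\tau^2/4)}.$$

| $p=1$, $d\to0$ | CCT | Sensitivity to $p$ |
|---|---|---|
| DAE model | $0.92$ | $-0.084$ |
| Full model, any $\varepsilon>0$ | $1.86$ | $+1.45$ |

For all small $d>0$, the DAE predicts that strengthening the tie reduces the CCT, while in fact it increases it.

## VI. Conclusions and Future Work

Under (A1)–(A3) and the stated nondegeneracy conditions, the four standard DAE instability mechanisms differ in their physical meaning. Loss of synchronism and collapsing pseudo-saddles give the CCT to order $\varepsilon$. Singularity at clearing, at a collapsing fold, is conservative by an explicit term of order $\varepsilon^{2/3}$. A semi-saddle and the trajectories leading to it lie inside the true stability region for small $\varepsilon$. Its CCT is wrong in the limit, and its sensitivity can point preventive control in the wrong direction.

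The results do not cover non-collapsing folds in cases (DS) and (PS), parameter values at which the mechanism changes, or fast dynamics that violate (A1) or (A3). In the last situation the DAE can overestimate the CCT, which makes it a natural subject for further work.
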